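# Short Proofs for Variance Estimation with Gaussian Sub-Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note concerns the estimation of a normal variance when the mean is one of finitely many known values. Dukić and Peña (2005) found the exact mean and variance of the two-step maximum likelihood estimator, and their limits when the sample size $n\ge 2$ is fixed and the candidate means fill an interval. We give a short, self-contained proof. The standardized estimator is a chi-square variable plus the squared distance from an independent standard normal variable to a finite set containing zero. The limit theorem therefore follows by dominated convergence, with no use of the selection probabilities. One argument covers bounded intervals, half-lines and the whole line. For $n\ge3$, we also obtain their formulas for the moments of the second-order approximation to the weighted estimators from a single decomposition into three uncorrelated terms.

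*AMS Subject Classifications:* Primary 62F10; Secondary 62E15, 62F30.

*Key Words and Phrases:* Inference after model selection; quantization error; two-step estimators; weighted estimators.

## 1 Model Selection and Variance Estimation

Suppose that a normal sample is known to have one of the means $\mu_1,\ldots,\mu_p$, and that its variance is to be estimated. A statistician may disregard the list of means, may select one of them and proceed as if it were true, or may average over them with data-dependent weights. Dukić and Peña (2005), henceforth DP, compared these global, two-step and weighted procedures. Their work belongs to the decision-theoretic study of variance estimation begun by Stein (1964) and surveyed by Maatta and Casella (1990).

We take the main result of DP to be their determination of the risk of the two-step estimator, both for finite $p$ (their Theorems 5.1–5.3) and in the limit of many closely spaced means (their Theorem 5.4). It shows that the benefit of selecting a sub-model can disappear when the means fill the line. Their derivation starts from the $p$ selection events and expresses the moments as sums of truncated normal integrals. They omit the proof of the limit theorem on account of its length, referring to a technical report (Dukić and Peña (2003)). We have not seen that report, so our comparison with it rests on their description. We know of no later proof.

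The simplification is to avoid splitting over the selection events. The estimator depends on the candidate means only through the distance from the sample mean to the nearest one. This distance converges pointwise as the grid is refined, and it never exceeds the distance to the true mean. These two facts prove the limit theorem.

The ingredients are classical. The sum-of-squares identity (2) below is Proposition 5.1 of DP, who also observe that the selected mean is the one nearest the sample mean. Bandyopadhyay and Chaudhuri (2012) use a similar decomposition under order restrictions. The distance from a random variable to a finite set is the quantization error (Graf and Luschgy (2000)). Bounding it by the distance to one fixed point and applying dominated convergence is a standard step in that subject; see the proof of Proposition 1(b) in Pagès (2007). Our contribution is to apply it to the theorem of DP.

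Section 2 defines the estimators. Section 3 states the results, including the remaining Theorems 5.5–5.7 of DP, and Section 4 compares the arguments. All proofs are in Appendix A, and none assumes a result of DP.

## 2 Global, Two-Step and Weighted Estimators

Let $n\ge2$, let $\mu_1<\cdots<\mu_p$ be known, and let $X_1,\ldots,X_n$ be IID $N(\mu_{i_0},\sigma^2)$, where $i_0\in\{1,\ldots,p\}$ and $\sigma^2>0$ are unknown. The risk of an estimator $\hat\sigma^2$ is $\mathbf E(\hat\sigma^2/\sigma^2-1)^2$. We write $\mathrm{Eff}(\hat\sigma^2:\tilde\sigma^2)$ for the risk of $\tilde\sigma^2$ divided by that of $\hat\sigma^2$.

We keep the names used by DP. The global estimators $\hat\sigma^2_{UMVU}$ and $\hat\sigma^2_{MRE}$ divide $\sum_j(X_j-\bar X)^2$ by $n-1$ and $n+1$, respectively. In the $i$th sub-model the likelihood is maximized at $\hat\sigma_i^2=n^{-1}\sum_j(X_j-\mu_i)^2$, where it equals $(2\pi e\hat\sigma_i^2)^{-n/2}$. Selection by likelihood thus picks the smallest $\hat\sigma_i^2$, and the two-step estimators are

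$$
\hat\sigma^2_{p,MLE}=\min_{1\le i\le p}\hat\sigma_i^2,\qquad
\hat\sigma^2_{p,MRE}=\frac{n}{n+2}\,\hat\sigma^2_{p,MLE},\qquad
\hat\sigma^2_{p,ALB}=\frac{n}{n-2}\,\hat\sigma^2_{p,MLE},
$$

the last being defined for $n\ge3$. The limiting Bayes and weighted estimators of DP are constant multiples of

$$
\hat\sigma^2_{p,LB}=\frac{\sum_{i=1}^p(\hat\sigma_i^2)^{1-\alpha}}{\sum_{i=1}^p(\hat\sigma_i^2)^{-\alpha}},\qquad \alpha>0. \tag{1}
$$

## 3 Risks of the Estimators

### 3.1 A Distance Representation

Put $\Delta_i=(\mu_i-\mu_{i_0})/\sigma$, $\boldsymbol\Delta=(\Delta_1,\ldots,\Delta_p)'$ and $a_i=\sqrt n\,\Delta_i$. The variables

$$
Z=\frac{\sqrt n(\bar X-\mu_{i_0})}{\sigma}\sim N(0,1)
\quad\text{and}\quad
W=\frac1{\sigma^2}\sum_{j=1}^n(X_j-\bar X)^2\sim\chi^2_{n-1}
$$

are independent. Since $\sum_j(X_j-\mu_i)^2=\sum_j(X_j-\bar X)^2+n(\bar X-\mu_i)^2$,

$$
n\hat\sigma_i^2/\sigma^2=W+(Z-a_i)^2. \tag{2}
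$$

Taking the minimum over $i$, and noting that $a_{i_0}=0$, we get

$$
n\hat\sigma^2_{p,MLE}/\sigma^2=W+D^2,\qquad D=\min_{1\le i\le p}|Z-a_i|\le|Z|. \tag{3}
$$

Denote the mean and variance of $\hat\sigma^2_{p,MLE}/\sigma^2$ by $\mathrm{EpMLE}(\boldsymbol\Delta)$ and $\mathrm{VpMLE}(\boldsymbol\Delta)$. As $W$ and $D$ are independent,

$$
\mathrm{EpMLE}(\boldsymbol\Delta)=\frac{n-1+\mathbf ED^2}{n},\qquad
\mathrm{VpMLE}(\boldsymbol\Delta)=\frac{2(n-1)+\mathbf ED^4-(\mathbf ED^2)^2}{n^2}. \tag{4}
$$

### 3.2 Limiting and Exact Risks of the Two-Step Estimators

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The limit theorem comes first, since its proof needs only (3) and (4). It is Theorem 5.4 of DP, with infinite endpoints also allowed.

**Theorem 3.1** *Fix $n\ge2$. Consider a sequence of models as in Section 2 along which $p\to\infty$ and*

$$
\delta\equiv\max_{2\le i\le p}(\Delta_i-\Delta_{i-1})\to0,\qquad
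\Delta_1\to\Delta_{min}\in[-\infty,0],\qquad
\Delta_p\to\Delta_{max}\in[0,\infty].
$$

*Put $a=\sqrt n\,\Delta_{min}$, $b=\sqrt n\,\Delta_{max}$ and*

$$
m_k=\mathbf E[(Z-a)^kI\{Z<a\}]+\mathbf E[(Z-b)^kI\{Z>b\}],\qquad k=2,4.
$$

*Then*

$$
\mathrm{EpMLE}(\boldsymbol\Delta)\to1-\frac1n+\frac{m_2}{n},\qquad
\mathrm{VpMLE}(\boldsymbol\Delta)\to\frac2n\Big(1-\frac1n\Big)+\frac{m_4-m_2^2}{n^2}. \tag{5}
$$

*The first limit equals*

$$
1-\frac1n\int_a^bw^2\phi(w)\,dw+\frac2{\sqrt n}\{\Delta_{min}\phi(a)-\Delta_{max}\phi(b)\}
+\Delta_{min}^2\Phi(a)+\Delta_{max}^2[1-\Phi(b)]. \tag{6}
$$

*Tail and boundary terms at an infinite endpoint are read as zero. If $a=-\infty$ and $b=\infty$, the limits in (5) are $1-1/n$ and $(2/n)(1-1/n)$. The same values result from letting finite $a$ and $b$ tend to $-\infty$ and $\infty$.*

The efficiency comparisons in Corollary 5.4 of DP follow. The assertion about $\hat\sigma^2_{p,ALB}$ turns out to need no limit.

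**Corollary 3.1** *Under the conditions of Theorem 3.1 with $\Delta_{min}=-\infty$ and $\Delta_{max}=\infty$,*

$$
\begin{aligned}
\mathrm{Eff}(\hat\sigma^2_{p,MLE}:\hat\sigma^2_{UMVU})&\to\frac{2n^2}{(n-1)(2n-1)}>1,\\
\mathrm{Eff}(\hat\sigma^2_{p,MRE}:\hat\sigma^2_{UMVU})&\to\frac{2(n+2)^2}{(n-1)(2n+7)}>1,\\
\mathrm{Eff}(\hat\sigma^2_{p,MRE}:\hat\sigma^2_{p,MLE})&\to\frac{(2n-1)(n+2)^2}{(2n+7)n^2}>1,\\
\mathrm{Eff}(\hat\sigma^2_{p,MRE}:\hat\sigma^2_{MRE})&\to\frac{2(n+2)^2}{(n+1)(2n+7)}<1.
\end{aligned}
$$

*For $n\ge3$, in every model of Section 2, $\hat\sigma^2_{p,ALB}$ has strictly larger risk than $\hat\sigma^2_{UMVU}$.*

For finite $p$, evaluating (3) and (4) gives Theorems 5.1–5.3 of DP. Let $L_i=(a_{i-1}+a_i)/2$ and $U_i=(a_i+a_{i+1})/2$, with $L_1=-\infty$ and $U_p=\infty$. Put

$$
\zeta_i(k)=\int_{L_i}^{U_i}(z-a_i)^k\phi(z)\,dz.
$$

**Theorem 3.2** *For $n\ge2$ and $p\ge1$, with probability one,*

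$$
n\hat\sigma^2_{p,MLE}/\sigma^2=W+\sum_{i=1}^pI\{L_i<Z<U_i\}(Z-a_i)^2.
$$

*Moreover,*

$$
\begin{aligned}
\mathrm{EpMLE}(\boldsymbol\Delta)&=1-\frac2{\sqrt n}\sum_{i=1}^p\Delta_i[\phi(L_i)-\phi(U_i)]+\sum_{i=1}^p\Delta_i^2[\Phi(U_i)-\Phi(L_i)],\\
\mathrm{VpMLE}(\boldsymbol\Delta)&=\frac2n\Big(1-\frac1n\Big)+\frac1{n^2}\Big[\sum_{i=1}^p\zeta_i(4)-\Big(\sum_{i=1}^p\zeta_i(2)\Big)^2\Big].
\end{aligned}
$$

The sign of the bias can be read from (3) without these formulas. If $p\ge2$, then $D<|Z|$ whenever $Z$ is close enough to a nonzero $a_i$. Hence $\mathbf ED^2<1$, and (4) gives $\mathbf E\hat\sigma^2_{p,MLE}<\sigma^2$. The case $p=2$ is Corollary 5.3 of DP.

### 3.3 Second-Order Moments of the Weighted Estimators

Now let $n\ge3$ and $\alpha>0$. Define $T_i=(Z-a_i)/\sqrt W$, $\boldsymbol T=(T_1,\ldots,T_p)'$ and

$$
H(\boldsymbol t)=\frac{\sum_it_i^2(1+t_i^2)^{-\alpha}}{\sum_i(1+t_i^2)^{-\alpha}},\qquad
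C_n=\sqrt{\frac n2}\,\frac{\Gamma((n-2)/2)}{\Gamma((n-1)/2)},\qquad
\boldsymbol\nu=-C_n\boldsymbol\Delta.
$$

Let $h$, $\boldsymbol g$ and $\boldsymbol K$ be the value, gradient and Hessian of $H$ at $\boldsymbol\nu$. The second-order Taylor polynomial of $1+H$ at that point is

$$
q(\boldsymbol t)=1+h+\boldsymbol g'(\boldsymbol t-\boldsymbol\nu)+\tfrac12(\boldsymbol t-\boldsymbol\nu)'\boldsymbol K(\boldsymbol t-\boldsymbol\nu).
$$

With $\mathbf 1=(1,\ldots,1)'$ and $\boldsymbol u=\boldsymbol g-\boldsymbol K\boldsymbol\nu$, set

$$
A=1+h-\boldsymbol g'\boldsymbol\nu+\tfrac12\boldsymbol\nu'\boldsymbol K\boldsymbol\nu,\quad
B=\boldsymbol u'\boldsymbol\nu,\quad
F=\boldsymbol u'\mathbf 1,\quad
G=\mathbf 1'\boldsymbol K\boldsymbol\nu,\quad
J=\mathbf 1'\boldsymbol K\mathbf 1.
$$

The next statement combines Theorems 5.5–5.7 of DP. Like those theorems, it gives the moments of the Taylor approximation and makes no claim about the remainder.

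**Theorem 3.3** *For $n\ge3$ and $\alpha>0$, we have $\mathbf E\boldsymbol T=\boldsymbol\nu$ and $\hat\sigma^2_{p,LB}/\sigma^2=W\{1+H(\boldsymbol T)\}/n$. The law of this ratio depends on the means and variance only through $\boldsymbol\Delta$. Its second-order approximation $Wq(\boldsymbol T)/n$ has mean*

$$
E_2=\Big(1-\frac1n\Big)(1+h)+\frac12\Big(\frac1{C_n^2}-1+\frac3n\Big)\boldsymbol\nu'\boldsymbol K\boldsymbol\nu-\frac1n\Big(\boldsymbol g'\boldsymbol\nu-\frac J2\Big)
$$

*and variance $(\mathrm{VE}+\mathrm{EV})/n$, where*

$$
\begin{aligned}
\mathrm{VE}&=2\Big(1-\frac1n\Big)A^2+2\Big(1-\frac2n\Big)AB+\Big(\frac{n-1}{C_n^2}-\frac{(n-2)^2}{n}\Big)B^2,\\
\mathrm{EV}&=\Big(1-\frac1n\Big)F^2+2\Big(1-\frac2n\Big)FG+\frac{G^2}{C_n^2}+\frac{J^2}{2n}.
\end{aligned}
$$

## 4 Concluding Remarks

The arguments are shorter than those of DP for three reasons.

(i) The limit is taken before any integral is evaluated. Thus no sum with a growing number of terms has to be approximated. The joint limit in Corollary 3.1, where the range grows while the spacings shrink, requires no separate argument.

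(ii) For finite $p$, the variance comes from the fourth moment of the single variable $D$. This removes the calculation of covariances between selection events. The expansion of the square in the exact mean is the same as in DP.

(iii) For the weighted estimators, the Taylor approximation is a quadratic polynomial in the scalar $Z$. Writing it in the Hermite basis $1,\ Z,\ Z^2-1$ replaces Lemmas A.1–A.3 of DP and their conditional covariances of quadratic forms.

The representation (3) also explains the last inequality of Corollary 3.1. The divisor $n+2$ is optimal for a chi-square variable with $n$ degrees of freedom. As the candidate means fill the line, $D$ tends to zero and only the $n-1$ degrees of freedom in $W$ remain. For these the optimal divisor is $n+1$.

## A Appendix: Proofs

We use the following identity, which comes from expanding the square and using $\phi'(z)=-z\phi(z)$. For real $t$ and $-\infty\le l<r\le\infty$,

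$$
\int_l^r(z-t)^2\phi(z)\,dz=\int_l^rz^2\phi(z)\,dz-2t[\phi(l)-\phi(r)]+t^2[\Phi(r)-\Phi(l)]. \tag{7}
$$

**Proof of Theorem 3.1:** The moments in (4) depend only on the law of $D$, so we may use the same $Z$ for every model in the sequence. Write $x_+=\max(x,0)$. If $Z\notin[a_1,a_p]$, the nearest $a_i$ is an endpoint. If $Z\in[a_1,a_p]$, some $a_i$ is within $\sqrt n\,\delta/2$ of $Z$. In both cases,

$$
0\le D-(a_1-Z)_+-(Z-a_p)_+\le\sqrt n\,\delta/2.
$$

Therefore $D\to D_\infty\equiv(a-Z)_++(Z-b)_+$ pointwise, whether or not $a$ and $b$ are finite. Since $D\le|Z|$, dominated convergence gives $\mathbf ED^k\to\mathbf ED_\infty^k=m_k$ for $k=2,4$. Substitution in (4) proves (5).

For (6), apply (7) to each nonempty tail, with $t=a$ on $(-\infty,a)$ and $t=b$ on $(b,\infty)$. This gives

$$
m_2=1-\int_a^bw^2\phi(w)\,dw+2a\phi(a)-2b\phi(b)+a^2\Phi(a)+b^2[1-\Phi(b)],
$$

so that $1-1/n+m_2/n$ equals (6).

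Finally, $D_\infty=0$ when both endpoints are infinite. If finite endpoints tend to $-\infty$ and $\infty$, then $|Z|\ge D_\infty\to0$, so $m_2,m_4\to0$ by dominated convergence. ∎

**Proof of Corollary 3.1:** For $s>0$, independence of $W$ and $D$ gives

$$
\mathbf E\Big(\frac{W+D^2}{s}-1\Big)^2=\frac{2(n-1)+\mathbf E(D^2+n-1-s)^2}{s^2}. \tag{8}
$$

With $0$ in place of $D$ and $s=n-1$ or $n+1$, this yields the risks $2/(n-1)$ of $\hat\sigma^2_{UMVU}$ and $2/(n+1)$ of $\hat\sigma^2_{MRE}$. By the preceding proof, $\mathbf ED^2$ and $\mathbf ED^4$ tend to zero. Taking $s=n$ and $s=n+2$ shows that the risks of $\hat\sigma^2_{p,MLE}$ and $\hat\sigma^2_{p,MRE}$ tend to $(2n-1)/n^2$ and $(2n+7)/(n+2)^2$.

The four limits are ratios of these numbers. In the order displayed, numerator minus denominator equals $3n-1$, $3n+15$, $4(n-1)$ and $-(n-1)$, which proves the inequalities. For $s=n-2>0$, (8) is at least $2(n-1)/(n-2)^2>2/(n-1)$ in every model. ∎

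**Proof of Theorem 3.2:** The point $a_i$ is nearest to $Z$ when $Z$ lies between the adjacent midpoints $L_i$ and $U_i$. Hence, with probability one,

$$
D^k=\sum_{i=1}^pI\{L_i<Z<U_i\}(Z-a_i)^k,\qquad k=2,4,
$$

and $\mathbf ED^k=\sum_i\zeta_i(k)$. The representation and the variance formula are now (3) and (4). For the mean, evaluate each $\zeta_i(2)$ by (7), and note that the integrals of $z^2\phi(z)$ add up to one. ∎

**Proof of Theorem 3.3:** By (2), $\hat\sigma_i^2/\sigma^2=W(1+T_i^2)/n$. Substituting in (1) gives the representation, and with it the assertion about the law.

Put $R=\sqrt W$ and $c=\sqrt n/C_n$. The gamma integral gives $\mathbf ER^k=2^{k/2}\Gamma((n-1+k)/2)/\Gamma((n-1)/2)$ for $k>1-n$. In particular,

$$
\mathbf ER^{-1}=\frac1c,\qquad
\mathbf ER=\frac{n-2}{c},\qquad
\mathbf ER^2=n-1,\qquad
\mathbf ER^3=n\,\mathbf ER. \tag{9}
$$

Thus $\mathbf{Cov}(R^2,R)=(n-2)/c$, while $\mathbf{Var}(R^2)=2(n-1)$. Since $\boldsymbol T=(Z\mathbf 1+c\boldsymbol\nu)/R$, we also have $\mathbf E\boldsymbol T=\boldsymbol\nu$.

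Expanded about the origin, $q(\boldsymbol t)=A+\boldsymbol u'\boldsymbol t+\frac12\boldsymbol t'\boldsymbol K\boldsymbol t$. Consequently

$$
Wq(\boldsymbol T)=\Big[AR^2+cBR+\tfrac12(c^2\boldsymbol\nu'\boldsymbol K\boldsymbol\nu+J)\Big]+(FR+cG)Z+\tfrac12J(Z^2-1). \tag{10}
$$

The variables $1$, $Z$ and $Z^2-1$ are orthogonal, and $Z$ is independent of $R$. So the three terms in (10) are uncorrelated, and the last two have mean zero. By (9), the first has mean

$$
\begin{aligned}
&(n-1)A+(n-2)B+\tfrac12(c^2\boldsymbol\nu'\boldsymbol K\boldsymbol\nu+J)\\
&\qquad=(n-1)(1+h)-\boldsymbol g'\boldsymbol\nu+\tfrac12(c^2-n+3)\boldsymbol\nu'\boldsymbol K\boldsymbol\nu+\tfrac12J=nE_2
\end{aligned}
$$

and variance

$$
2(n-1)A^2+2(n-2)AB+[(n-1)c^2-(n-2)^2]B^2=n\,\mathrm{VE}.
$$

The variances of the other two terms add up to

$$
\mathbf E(FR+cG)^2+\tfrac12J^2=(n-1)F^2+2(n-2)FG+c^2G^2+\tfrac12J^2=n\,\mathrm{EV}.
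$$

Dividing the mean by $n$ and the total variance by $n^2$ gives the stated formulas. ∎
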